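\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\rank}{\operatorname{rank}}

\title{Gramian synthesis for control-affine systems without contraction:\\ exact steering and sharp energy rates}
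\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamekue and Ching steer a control-affine system with a fixed point of a trajectory-dependent Gramian map. They assume a self-mapping property and a contraction estimate, and they obtain minimal energy under an orthogonality condition. We work without these three hypotheses, under the same regularity assumptions on the system. A degree argument gives a steering fixed point in every case where their criteria certify self-mapping. For Hopfield networks with one unactuated neuron, fed by all the others, it gives the entire reachable set under a sign condition or on short horizons. We then concatenate fixed points over windows of length at most $h$. For small $h$, these controls reach exactly every target that has a regular steering control. If some minimum-energy control is regular, their least energy exceeds the minimum over all $L^2$ controls by $O(h^2)$. For smooth systems with $d$ states and $k\le d$ inputs, a maximal-rank condition along that minimizer improves this to $O(h^{2\lfloor d/k\rfloor})$, and under quadratic growth we find the leading constant. Counterexamples show that uniqueness and Picard convergence can fail without contraction, and that self-mapping alone does not imply reachability.
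\end{abstract}

\noindent\textbf{Key words.} Control-affine systems; controllability Gramians; topological degree; windowed synthesis; minimum-energy control; superconvergence.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C10, 49K15, 49M25, 47H11.

\section{Introduction}\label{s:intro}
This paper concerns fixed-time steering, and its energy cost, for the system
\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x(t)=N_t(x(t))+B(t,x(t))\,u(t),\qquad x(t_0)=x^0,\quad t\in[t_0,T],
\end{equation}
with state $x(t)\in\R^d$ and input $u(t)\in\R^k$. For a linear system, one inversion of the controllability Gramian gives the steering control of least energy. We ask how far a Gramian formula remains valid for a nonlinear system and a distant target.

Classical approaches freeze the coefficients along a trajectory and apply a topological fixed-point theorem \cite{DK,Lukes,FNPZ,Coron}. Homotopy continuation \cite{Chitour} lifts a path of targets through the endpoint map. It needs growth bounds on the inverse Gramian of the linearized system, or second-order substitutes for them \cite{CJT}. For piecewise constant controls, the persistence of regular reachability under sampling is proved in \cite{BT}, and asymptotically optimal grids for bilinear systems are studied in \cite{Grids}. Cost estimates for Ritz approximations by linear spaces of controls go back to \cite{BJMT,SC}.

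The closest work is that of Tamekue and Ching \cite{TC}. From the flow of the drift they build a Gramian $\cN(u)$ and a synthesis map $\cS$, both recalled in Section~\ref{s:pre}. Their main result \cite[Theorem~3.15]{TC} assumes that $\cS$ preserves a nonempty class on which $\cN$ is coercive, and that a comparison estimate makes an iterate of $\cS$ contractive. The fixed point then steers the system and satisfies an energy identity. Under further invertibility and orthogonality conditions, it minimizes the energy on a ball of that class. The contraction estimate restricts the distance from the target to the free endpoint, even for fully actuated systems. Tamekue, Yu and Ching \cite{TYC} remove the orthogonality condition by using a nonsymmetric Gramian; see \cite{YTCC} for an implementation. They still assume uniform invertibility, self-mapping and contraction, and their minimum is again taken over a ball. The conclusion of \cite{TC} proposes concatenating fixed points over short windows and leaves the underactuated case open.

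Our results are as follows.
\textit{(i) Steering without contraction:} A boundary condition in $\R^d$ replaces both self-mapping and contraction (Theorem~\ref{thm:degree}). It holds under each of the self-mapping criteria of \cite{TC}, and for every target when $\cN$ is uniformly coercive.
\textit{(ii) An entire reachable set:} Consider a Hopfield network whose only unactuated neuron is fed by all the others. Under a sign condition, or on short horizons, $\cS$ has a fixed point if and only if the target is reachable (Theorem~\ref{thm:hopfield}).
\textit{(iii) Windowed synthesis:} On fine partitions, concatenated fixed points reach every target that has a regular steering control. If a minimizer is regular, they attain the global minimum energy up to $O(h^2)$ (Theorem~\ref{thm:main}). No coercivity, self-mapping, contraction or orthogonality is assumed.
\textit{(iv) The exact energy excess:} For smooth systems with $k\le d$ and a maximal-rank condition along a regular minimizer, the excess on uniform partitions is $O(h^{2\lfloor d/k\rfloor})$. Under quadratic growth we compute its leading constant. If moreover $k$ divides $d$, the constant vanishes only when the minimizer is already a fixed point of $\cS$ (Theorem~\ref{thm:rate}).

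These are existence and approximation theorems. Unlike \cite{TC,TYC}, we do not assert uniqueness or convergence of the Picard iteration. Proposition~\ref{pro:brouwer} shows that both are false in our generality.

Section~\ref{s:pre} sets up the reduced dynamics. Section~\ref{s:one} treats one window and Section~\ref{s:windows} treats several. Section~\ref{s:conclusion} concludes, and the longer proofs are in Appendix~\ref{app}.

\begin{notation}
We set $\Delta:=T-t_0$ and $\cX:=L^2((t_0,T);\R^k)$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_p$ for $L^p$ norms in time. A dagger denotes the Moore--Penrose inverse. The constant $C$ may change from line to line and never depends on a partition.
\end{notation}

\begin{assumption}\label{ass}
We keep the standing assumptions of \cite{TC} throughout. The maps $N$ and $B$ are measurable in $t$, and $t\mapsto N_t(0)$ is bounded. The drift is $C^2$ in $x$, with $\|DN_t\|\le\Lambda_1$ and $\|D^2N_t\|\le\Lambda_2$. The matrix $B$ is $C^1$ in $x$, and $B$ and $D_xB$ are bounded. We call \eqref{eq:sys} \emph{smooth} if, in addition, $N$ and $B$ are $C^\infty$ on $[t_0,T]\times\R^d$.
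\end{assumption}

\section{Prerequisites and reduced dynamics}\label{s:pre}
Let $\Phi_{s,t}$ be the flow of $N_t$ from time $s$ to time $t$, and fix $\tau\in\{t_0,T\}$. Let $x_u$ solve \eqref{eq:sys} and put $z_u(t):=\Phi_{t,\tau}(x_u(t))$. The flow representation \cite[Theorem~3.2]{TC} says that
\begin{equation}\label{eq:z}
\dot z_u=K(t,z_u)\,u,\qquad z_u(t_0)=z^0:=\Phi_{t_0,\tau}(x^0),
\end{equation}
where $K(t,z):=D\Phi_{t,\tau}(x)B(t,x)$ with $x=\Phi_{\tau,t}(z)$. It is stated there for bounded controls and extends to $\cX$ by density. By Gronwall's lemma, $K$ is $C^1$ in $z$ and
\[
\|K(t,z)\|\le b:=e^{\Lambda_1\Delta}\|B\|_\infty,\qquad \|K(t,z)-K(t,z')\|\le\ell\,|z-z'|
\]
for some $\ell>0$. We exclude the trivial case $b=0$. With $K_u(t):=K(t,z_u(t))$, define
\[
L_uv:=\int_{t_0}^TK_u(t)v(t)\,dt,\qquad \cN(u):=L_uL_u^*,\qquad E(u):=z_u(T)-z^0=L_uu.
\]
For a target $x^1$, put $y:=\Phi_{T,\tau}(x^1)-z^0$. A control \emph{steers} if $x_u(T)=x^1$, that is, if $E(u)=y$. The synthesis map and the coercivity classes of \cite{TC} are
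\[
\cS(u):=L_u^*\,\cN(u)^\dagger y,\qquad \cF(C_0):=\{u\in L^\infty:\lambda_{\min}(\cN(u))\ge C_0^{-1}\}.
\]
Self-mapping means $\cS(\cF(C_0))\subset\cF(C_0)$.

The next two lemmas are standard estimates, arranged so as to keep track of cancellations in time. They are proved in Section~\ref{ss:pre}.

\begin{lemma}\label{lem:stab}
Let $u,w\in\cX$ with $\|w\|_2\le r$, and let $m(t):=\int_{t_0}^tK_u(u-w)\,ds$. Then
\[
\|z_u-z_w-m\|_\infty\le\kappa(r)\|m\|_2,\qquad \kappa(r):=\ell r\,e^{\ell r\sqrt\Delta}.
\]
In particular, $\|z_u-z_w\|_\infty\le C(r)\|u-w\|_2$, and weak convergence of controls implies uniform convergence of trajectories.
\end{lemma}

For $w\in\cX$, let $R_w(t,s)$ be the transition matrix of $\dot\xi=A_w(t)\xi$, where $A_w(t)\xi:=(D_zK(t,z_w(t))\xi)\,w(t)$.

\begin{lemma}\label{lem:exp}
The map $E$ is $C^1$ on $\cX$, with $DE(w)v=\int_{t_0}^TR_w(T,t)K_w(t)v(t)\,dt$. Fix $w$ and put $\Rem(u):=E(u)-E(w)-DE(w)(u-w)$. There is a bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that
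\begin{equation}\label{eq:rem}
|\Rem(u)|\le C\,\|z_u-z_w\|_2\,\big(\omega(\|z_u-z_w\|_\infty)+\|u-w\|_2\big).
\end{equation}
If \eqref{eq:sys} is smooth, then $\omega(s)\le Cs$ and $\Rem(w+v)=Q(v)+O(\|v\|_2^3)$ as $v\to0$, where $Q:\cX\to\R^d$ is quadratic and weakly sequentially continuous.
\end{lemma}

A control $w$ is \emph{regular} if $DE(w)$ is onto, that is, if the linearization of \eqref{eq:sys} along $w$ is controllable. If $x^1$ is reachable, Lemma~\ref{lem:stab} shows that
\[
V:=\min\{\|u\|_2^2:\ u\in\cX,\ E(u)=y\}
\]
is attained. A \emph{minimizer} always means a global minimizer of this problem. A regular minimizer $\bar u$ satisfies $\bar u=DE(\bar u)^*\lambda$ for some $\lambda\in\R^d$. Taking $w=\bar u$ in Lemma~\ref{lem:exp}, we get, for every steering control $u$,
\begin{equation}\label{eq:excess}
\|u\|_2^2-V=\|u-\bar u\|_2^2+2\langle\lambda,DE(\bar u)(u-\bar u)\rangle=\|u-\bar u\|_2^2-2\langle\lambda,\Rem(u)\rangle.
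\end{equation}

\section{Gramian synthesis on a single window}\label{s:one}

\subsection{Representation of fixed points}
For $p\in\R^d$, the equation $\dot z=K(t,z)K(t,z)^\top p$, $z(t_0)=z^0$, has a unique solution. Let $u_p(t):=K(t,z(t))^\top p$ be the corresponding control, and put $\Psi(p):=E(u_p)$. The maps $p\mapsto u_p\in L^\infty$ and $\Psi$ are continuous, and
\begin{equation}\label{eq:psi}
\Psi(p)=\cN(u_p)\,p,\qquad \langle\Psi(p),p\rangle=\|u_p\|_2^2.
\end{equation}

\begin{lemma}\label{lem:shoot}
A control $u$ is a steering fixed point of $\cS$ if and only if $u=u_p$ for some $p$ with $\Psi(p)=y$. In that case $\|u\|_2^2=y^\top\cN(u)^\dagger y$.
\end{lemma}
\begin{proof}
A fixed point equals $K_u^\top p$ with $p=\cN(u)^\dagger y$, so it is $u_p$, and it steers when $\Psi(p)=y$. Conversely, let $u=u_p$ and $y=\cN(u)p$. Then $p-\cN(u)^\dagger y\in\ker\cN(u)=\ker L_u^*$, so $\cS(u)=L_u^*p=u$. Finally, $\|u\|_2^2=p^\top\cN(u)p=y^\top\cN(u)^\dagger y$.
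\end{proof}

\subsection{Steering results}
Put $\sigma(r):=\inf\{\lambda_{\min}(\cN(u))^{1/2}:\|u\|_2\le r\}$. The use of degree theory for controllability is classical \cite{FNPZ,Coron}. Here the second identity in \eqref{eq:psi} determines the degree, even if $\cN$ degenerates away from $u=0$.

\begin{theorem}\label{thm:degree}
Assume that $\cN(0)$ is invertible. Let $U\subset\R^d$ be a bounded open neighborhood of $0$, and suppose that a path $\gamma:[0,1]\to\R^d$ from $0$ to $y$ satisfies $\gamma(s)\notin\Psi(\partial U)$ for $s<1$. Then $\cS$ has a fixed point $u=u_p$, with $p\in\overline U$, that steers \eqref{eq:sys} from $x^0$ to $x^1$. It satisfies
\begin{equation}\label{eq:formula}
u(t)=B(t,x_u(t))^\top D\Phi_{t,\tau}(x_u(t))^\top\cN(u)^\dagger y,\qquad \|u\|_2^2=y^\top\cN(u)^\dagger y.
\end{equation}
In particular, such a fixed point exists, with $\cN(u)$ invertible, in each of the following cases:
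\begin{enumerate}
\item[(a)] for some $C_0>0$, the ball $\{\|u\|_\infty\le C_0b|y|\}$ is contained in $\cF(C_0)$;
\item[(b)] $|y|\le r\sigma(r)$ for some $r>0$ with $\sigma(r)>0$. In this case $\|u\|_2\le r$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $u_p=0$, then $L_0^*p=0$ and hence $p=0$. By \eqref{eq:psi}, $\langle\Psi(p),p\rangle>0$ on $\partial U$. The linear homotopy from $\Psi$ to the identity therefore has no zero on $\partial U$, and $\deg(\Psi,U,0)=1$. Thus $\deg(\Psi,U,\gamma(s))=1$ and $\gamma(s)\in\Psi(U)$ for $s<1$. By compactness $y\in\Psi(\overline U)$, and Lemma~\ref{lem:shoot} applies.

In (a) and (b) we may assume $y\neq0$. We take $\gamma(s)=sy$, so it suffices to find $U$ with $|\Psi|\ge|y|$ on $\partial U$. In case (a), let $U=\{|p|<C_0|y|\}$. Since $\|u_p\|_\infty\le b|p|$, we have $u_p\in\cF(C_0)$ on $\overline U$. Hence $|\Psi(p)|\ge|p|/C_0=|y|$ on $\partial U$. In case (b), let $U=\{p:\|u_p\|_2<r\}$. On $\overline U$ we have $r\ge\|L_{u_p}^*p\|_2\ge\sigma(r)|p|$, so $U$ is bounded. On $\partial U$, \eqref{eq:psi} gives $|\Psi(p)|\ge r^2/|p|\ge r\sigma(r)$.
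\end{proof}

\begin{remark}[Comparison with \cite{TC}]
Self-mapping is verified in \cite{TC} by two criteria. Proposition~3.19 there gives $\cF(C_0)=L^\infty$, so (a) holds for every target. Theorem~3.20 there uses a reference control $u^\flat$ and a Lipschitz constant $L_\cN$ of $\cN$. Its condition on $y$ is equivalent to
\[
L_\cN\,\big(C_0b|y|+\|u^\flat\|_\infty\big)\le\lambda_{\min}(\cN(u^\flat))-C_0^{-1},
\]
which again implies (a). In both cases contraction is thus unnecessary for steering and for the energy identity.

Case (b) also gives an explicit radius. Since $|z_u(t)-z^0|\le b\sqrt{t-t_0}\,\|u\|_2$, we have $\|L_u-L_0\|\le c\|u\|_2$ with $c=b\ell\Delta/\sqrt2$. Hence $\sigma(r)\ge\sigma(0)-cr$, and (b) holds whenever
\[
|y|\le\frac{\lambda_{\min}(\cN(0))}{2\sqrt2\,b\,\ell\,\Delta}.
\]
This bound is linear in $\lambda_{\min}(\cN(0))$, while that of \cite[Theorem~3.20]{TC} with $u^\flat=0$ is quadratic.
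\end{remark}

\begin{example}[The radius in (b) is sharp]
Take $\dot x=u\cos x$ with $x^0=0$. The reachable set is $(-\pi/2,\pi/2)$. Let $0<a<\pi/2$ and $\|u\|_2\le r$. If $\max|x_u|\ge a$, then $r\,\cN(u)^{1/2}\ge\|\dot x_u\|_1\ge a$. Otherwise $\cN(u)\ge\Delta\cos^2a$. Hence $r\sigma(r)\ge\min\{a,\,r\sqrt\Delta\cos a\}$, and (b) gives exactly the reachable set. Note that $\cN(u)^{-1}\le C(1+\|u\|_2)^2$ here. For the Gramian of the linearized system, this growth bound would make every target reachable \cite[Lemma~1.4]{CJT}. For $\cN$ it does not.
\end{example}

The next result shows which parts of \cite{TC} do depend on contraction. See Section~\ref{ss:brouwer} for the proof.

\begin{proposition}\label{pro:brouwer}
\emph{(1)} Let $f:\R^m\to\R^m$ be $C^1$, with $f$ and $Df$ bounded. There are a system with $\cF(C_0)=L^\infty$, a target, and a linear surjection $\alpha:L^\infty\to\R^m$ such that $\alpha\circ\cS=f\circ\alpha$. Moreover, $\alpha$ maps the fixed points of $\cS$ bijectively onto those of $f$.

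\emph{(2)} There are a system, an unreachable target and $C_0>0$ such that $\cF(C_0)\ne\emptyset$ and $\cS(\cF(C_0))\subset\cF(C_0)$.
\end{proposition}

With $f=2\tanh$, part (1) gives three fixed points. With $f=-2\tanh$, it gives a Picard iteration that fails to converge whenever $\alpha(u^{(0)})\ne0$. By part (2), contraction cannot simply be deleted from \cite[Theorem~3.15]{TC}: the self-mapping hypothesis has to be replaced as well.

\subsection{The reachable set of Hopfield-type dynamics}
Let $d=k+1$, $t_0=0$ and $\tau=T$, and consider
\begin{equation}\label{eq:hop}
\dot x=-\operatorname{diag}(a_1,\dots,a_d)\,x+W\tanh(x)+Bu,\qquad B=\begin{pmatrix}\Id_k\\0\end{pmatrix},
\end{equation}
where $a_j>0$, $W=(w_{ij})$, and $\tanh$ acts componentwise. We take $\Lambda_1=\max_ja_j+\|W\|$. Let $\chi_\pm$ solve
\[
\dot\chi_\pm=-a_d\chi_\pm+w_{dd}\tanh\chi_\pm\pm\sum_{j\le k}|w_{dj}|,\qquad \chi_\pm(0)=x_d^0.
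\]
The case $d=2$ is the underactuated example of \cite{TC}, where the synthesis covers a ball around the free endpoint. The following theorem is proved in Section~\ref{ss:hopfield}.

\begin{theorem}\label{thm:hopfield}
Assume that $w_{dj}\ne0$ for all $j\le k$. Put $s_j:=\operatorname{sign}w_{dj}$ for $j\le k$, and $s_d:=1$. Suppose that
\[
s_is_jw_{ij}\ge0\ \text{ for all }i\ne j,\qquad\text{or}\qquad (e^{\Lambda_1T}-1)\|W\|<\min_{j\le k}|w_{dj}|.
\]
Then every control $u$ is regular and has $\cN(u)$ invertible. For all $x^0,x^1\in\R^d$, the following are equivalent:
\begin{enumerate}
\item $x^1$ is reachable from $x^0$ on $[0,T]$;
\item $\chi_-(T)<x^1_d<\chi_+(T)$;
\item $\cS$ has a fixed point, which then steers and satisfies \eqref{eq:formula}.
\end{enumerate}
\end{theorem}

\section{Windowed Gramian synthesis and minimum energy}\label{s:windows}

\subsection{Steering and optimal control results}
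Let $\cP=\{t_0<t_1<\dots<t_n=T\}$ be a partition with windows $I_j=[t_{j-1},t_j)$ and mesh $h=\max_j|I_j|$. Let $\cH_\cP$ be the space of $\R^d$-valued functions that are constant on each window, with the $L^2$ norm. The \emph{windowed Gramian controls} are
\[
\cG_\cP:=\{u\in\cX:\ u=K_u^\top p\ \text{ for some }p\in\cH_\cP\}.
\]
Each $p\in\cH_\cP$ determines exactly one such control, and it is bounded. Put
\[
\cN_j(u):=\int_{I_j}K_uK_u^\top dt,\qquad y_j:=z_u(t_j)-z_u(t_{j-1}).
\]
The proof of Lemma~\ref{lem:shoot}, applied on each window, shows that $u\in\cG_\cP$ if and only if $u=K_u^\top\cN_j(u)^\dagger y_j$ on every $I_j$. In that case
\[
\|u\|_2^2=\sum_{j=1}^ny_j^\top\cN_j(u)^\dagger y_j.
\]
These are the concatenated fixed points proposed in \cite[Section~5]{TC}, with one reference time $\tau$ for all windows. We define
\[
V_\cP:=\inf\{\|u\|_2^2:\ u\in\cG_\cP,\ E(u)=y\}\ \ge V.
\]
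This is a program in $nd$ real variables. Our main theorem uses only Assumption~\ref{ass} and places no bound on the size of $y$. Its proof occupies Section~\ref{ss:main}.

\begin{theorem}\label{thm:main}
Let $x^0,x^1\in\R^d$.
\begin{enumerate}
\item Let $w\in\cX$ be any steering control and $r:=\|w\|_2$. For every partition $\cP$ there is $u\in\cG_\cP$ with
\[
\|u\|_2\le r,\qquad |E(u)-y|\le b\,\ell\,r^2e^{\ell r\sqrt\Delta}\,h.
\]
\item Let $w\in\cX$ be a regular steering control. There are $h_0,C>0$ such that, for every partition of mesh $h\le h_0$, some $u\in\cG_\cP$ steers \eqref{eq:sys} exactly from $x^0$ to $x^1$ and satisfies $\|u\|_2^2\le\|w\|_2^2+Ch$.
\item If some minimizer is regular, there are $h_0,C>0$ such that, for every partition of mesh $h\le h_0$,
\[
0\le V_\cP-V\le Ch^2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Convergence of the energies implies convergence of the controls. Let $u_n$ steer, with $\|u_n\|_2^2\to V$. By Lemma~\ref{lem:stab}, every weak limit point steers, so it is a minimizer. Since the norms converge, it is a strong limit point. Hence the $L^2$ distance from $u_n$ to the set of minimizers tends to zero.
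\end{remark}

\begin{corollary}\label{cor:classes}
\emph{(a)} Suppose that $k=d$ and that $B(t,x)$ is invertible for all $x$ and all $t$ in a set of positive measure, or that the hypotheses of Theorem~\ref{thm:hopfield} hold. Then $V_\cP-V=O(h^2)$ for every reachable target.

\emph{(b)} Suppose that $N=0$ and that the columns of $B$ are smooth, autonomous and bracket generating. Then $V_\cP\to V$ as $h\to0$ for every target, whether or not a minimizer is regular.

\emph{(c)} Suppose that $N$ and $B$ are autonomous and analytic, and that \eqref{eq:sys} is completely controllable in some time $\Delta'<\Delta$. Then every target is reached by a control in $\cG_\cP$ once the mesh is small enough.
\end{corollary}
\begin{proof}
In (a) every control is regular, by Lemma~\ref{lem:exp} or Theorem~\ref{thm:hopfield}. For (b) and (c), note that a control is regular as soon as its restriction to an initial interval is, because transition matrices are invertible.

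In (b), there are regular controls of arbitrarily small norm on any interval; this is a step in the proof of the Chow--Rashevskii theorem \cite[Chapter~3]{ABB}. We use the familiar device of following such a control by its time reversal, which returns the state to $x^0$. Run this loop during a time $\varepsilon\Delta$, and then run a minimizer rescaled to the remaining time. The result is a regular steering control with energy arbitrarily close to $V/(1-\varepsilon)$. Apply part 2 of Theorem~\ref{thm:main} and let $\varepsilon\to0$.

In (c), the fixed-time reachable sets have interior, so the strong accessibility rank condition holds everywhere \cite{SJ}. An analytic system with this property has regular controls from every state on every interval \cite{Sontag}. Use one during the time $\Delta-\Delta'$, then steer to $x^1$, and apply part 2.
\end{proof}

\subsection{The exact order of the energy excess}
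Each window carries $d$ parameters and there are only $k$ inputs. Underactuation therefore leaves room to match derivatives of the optimal control. Let \eqref{eq:sys} be smooth and let $\bar u$ be a regular minimizer. Then $\bar u$ and $\bar K:=K_{\bar u}$ are $C^\infty$ in $t$ (see Section~\ref{ss:rate}). Set
\[
J_m(t):=\big[\bar K(t),\ \bar K'(t),\ \dots,\ \bar K^{(m-1)}(t)\big]\in\R^{d\times mk},\qquad c_\mu:=\frac{(\mu!)^2}{(2\mu)!\,(2\mu+1)!}.
\]
When $J_\mu(t)$ has rank $\mu k$, the equations
\begin{equation}\label{eq:jets}
\bar K^{(m)}(t)^\top q=\bar u^{(m)}(t),\qquad 0\le m<\mu,
\end{equation}
have a solution $q\in\R^d$, and we define
\[
\varrho(t):=\min\big\{|\bar u^{(\mu)}(t)-\bar K^{(\mu)}(t)^\top q|:\ q\text{ solves \eqref{eq:jets}}\big\}.
\]

\begin{theorem}\label{thm:rate}
Let \eqref{eq:sys} be smooth, let $\bar u$ be a regular minimizer, and consider uniform partitions, $h=\Delta/n$. Assume that, for some $\mu\ge1$, $\rank J_\mu(t)=\mu k$ on $[t_0,T]$.
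\begin{enumerate}
\item One has $V_\cP-V=O(h^{2\mu})$.
\item Assume also that $\rank J_{\mu+1}(t)=d$ on $[t_0,T]$ and that, for some $\nu>0$,
\begin{equation}\label{eq:growth}
\|u\|_2^2-V\ge\nu\,\|u-\bar u\|_2^2\qquad\text{for every steering control }u.
\end{equation}
Then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{V_\cP-V}{h^{2\mu}}=c_\mu\int_{t_0}^T\varrho(t)^2\,dt.
\end{equation}
\item If $d=\mu k$, then $\varrho\equiv0$ if and only if $\bar u$ is a fixed point of $\cS$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ss:rate}. If $k\le d$ and the matrices $J_m(t)$ have maximal rank, both rank conditions hold with $\mu=\lfloor d/k\rfloor$. In particular, the order is $h^{2d}$ for a single input.

The orthogonality condition of \cite[Theorem~3.13]{TC} characterizes, under the hypotheses made there, the minimizers that are fixed points of $\cS$. For $d=\mu k$, parts 2 and 3 therefore describe what happens when it fails. Either one window is already optimal, or the excess is asymptotic to a positive multiple of $h^{2\mu}$.

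The hypotheses can be checked from the linearization at an equilibrium, as we show in Section~\ref{ss:equil}.

\begin{proposition}\label{pro:equil}
Let \eqref{eq:sys} be smooth and autonomous, with $k\le d$ and $N(x^0)=0$. Put $A:=DN(x^0)$ and $B_0:=B(x^0)$, and assume that $\rank[B_0,\dots,A^{m-1}B_0]=\min\{d,mk\}$ for all $m\ge1$. Then the hypotheses of parts 1 and 2 of Theorem~\ref{thm:rate} hold with $\mu=\lfloor d/k\rfloor$ for every $x^1$ near $x^0$.
\end{proposition}

\begin{example}[The order $h^{2d}$ is attained]
Let $t_0=0$, $x^0=0$, $N=0$ and $B(t,x)=(\varphi(x_1),t,\dots,t^{d-1})^\top$. Here $\varphi$ is smooth, positive, constant near $\pm\infty$, and equal to $1+x_1$ on $[0,e^T]$. Take as target the endpoint of $\bar u\equiv1$. Since $\int_0^{x_1(T)}ds/\varphi(s)=\int_0^Tu\,dt$, the endpoint is a diffeomorphic image of the moments $\int_0^Tt^mu\,dt$, $0\le m<d$. Hence $\bar u$ is a regular minimizer and \eqref{eq:growth} holds with $\nu=1$. We have $\bar K=(e^t,t,\dots,t^{d-1})^\top$. The matrix $J_d(0)$ is triangular and invertible, so $J_d$ is invertible on $[0,T]$ for small $T$. The constant $1$ is not a combination of the entries of $\bar K$, so $\bar u$ is not a fixed point. Thus $V_\cP-V\sim ch^{2d}$ with $c>0$. For $d=1$, this shows that the order $h^2$ in Theorem~\ref{thm:main} is sharp.
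\end{example}

\section{Conclusion}\label{s:conclusion}
Gramian fixed points are the zeros of a $d$-dimensional map whose degree is determined by the energy identity. This gives steering controls without contraction, and the whole reachable set for the networks of Theorem~\ref{thm:hopfield}. With several windows, one regular steering control suffices for exact steering, and one regular minimizer suffices for an $O(h^2)$ approximation of the global minimum energy. Under the smoothness, rank and growth conditions of Theorem~\ref{thm:rate}, formula \eqref{eq:limit} gives the leading term of the excess.

We have not treated the drift-modulated systems of \cite[Section~4]{TC} whose coefficients are only locally Lipschitz, and we give no complexity bound for computing $V_\cP$. Two natural questions remain: the rate of convergence when every minimizer is singular, and the range of $\Psi$ for networks with several unactuated neurons.

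\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Lemmas~\ref{lem:stab} and~\ref{lem:exp}}\label{ss:pre}
Put $\xi:=z_u-z_w$. By \eqref{eq:z}, $\xi(t)-m(t)=\int_{t_0}^t(K_u-K_w)w\,ds$. Hence $|\xi-m|\le G$, where $G(t):=\ell\int_{t_0}^t|\xi||w|\,ds$. Since $\dot G\le\ell|w|(|m|+G)$, we obtain
\[
G(T)\le\ell e^{\ell\|w\|_1}\|w\|_2\|m\|_2\le\kappa(r)\|m\|_2.
\]
The Lipschitz bound follows from $\|m\|_\infty\le b\sqrt\Delta\|u-w\|_2$. If $w_n\rightharpoonup u$, the corresponding functions $m_n$ are equicontinuous and tend to zero pointwise, hence uniformly. This proves Lemma~\ref{lem:stab}.

Next, with $v:=u-w$, we have $\dot\xi=A_w\xi+K_wv+\rho$, where
\[
\rho:=\big(K_u-K_w-D_zK(t,z_w)\xi\big)w+(K_u-K_w)v.
\]
Thus $\Rem(u)=\int_{t_0}^TR_w(T,t)\rho\,dt$, and $\|R_w\|\le e^{\ell\|w\|_1}$. Let $\omega(s)$ be the $L^2$ norm of
\[
t\longmapsto|w(t)|\sup_{|\zeta|\le s}\|D_zK(t,z_w(t)+\zeta)-D_zK(t,z_w(t))\|.
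\]
It is bounded, and $\omega(0+)=0$ by dominated convergence. The mean value and Cauchy--Schwarz inequalities give \eqref{eq:rem}, and hence differentiability. Dominated convergence also shows that $w\mapsto A_w\in L^1$ is continuous, so $DE$ is continuous.

In the smooth case, the derivatives of $K$ are bounded on compact sets, so $\omega(s)\le Cs$. Put $\xi_v(t):=\int_{t_0}^tR_w(t,s)K_wv\,ds$. Then $\|\xi-\xi_v\|_\infty\le C\|\rho\|_1=O(\|v\|_2^2)$. Taylor's formula in $\rho$ gives the stated expansion with
\[
Q(v)=\int_{t_0}^TR_w(T,t)\Big[\big(D_zK(t,z_w)\xi_v\big)v+\tfrac12D_z^2K(t,z_w)(\xi_v,\xi_v)\,w\Big]dt.
\]
If $v_n\rightharpoonup v$, then $\xi_{v_n}\to\xi_v$ uniformly, and so $Q(v_n)\to Q(v)$.\qed

\subsection{Proof of Proposition~\ref{pro:brouwer}}\label{ss:brouwer}
(1) Take $N=0$, $k=m$, the state $(a,c,s)\in\R^m\times\R^m\times\R$, $x^0=0$ and $x^1=(0,0,1)$. The dynamics are
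\[
\dot a=u\ \text{ on }[0,1),\qquad (\dot c,\dot s)=(f(a),1)\,u_1\ \text{ on }[1,2),\qquad \dot a=\dot c=u\ \text{ on }[2,3],
\]
and all other derivatives vanish. Put $\alpha(v):=\int_0^1v\,dt$, $\beta(v):=\int_1^2v_1\,dt$ and $\gamma(v):=\int_2^3v\,dt$. Then
\[
L_uv=\big(\alpha(v)+\gamma(v),\ f(\alpha(u))\beta(v)+\gamma(v),\ \beta(v)\big),
\]
and for $q=(q_a,q_c,q_s)$,
\[
q^\top\cN(u)q=|q_a|^2+\big(q_s+\langle f(\alpha(u)),q_c\rangle\big)^2+|q_a+q_c|^2.
\]
This form is uniformly coercive because $f$ is bounded. The equation $L_uv=(0,0,1)$ forces $\alpha(v)=f(\alpha(u))$. Taking $v=\cS(u)$ gives $\alpha\circ\cS=f\circ\alpha$. Moreover, $\cS(u)$ depends only on $\alpha(u)$, so $\cS=\widehat\cS\circ\alpha$ with $\alpha\circ\widehat\cS=f$. Hence $\alpha$ and $\widehat\cS$ are inverse bijections between the two sets of fixed points.

(2) Take $m=1$ and $f=-2\tanh$. Add a scalar state $e$, with initial value $0$ and target value $1$. After the first time slot, insert a slot of length one on which $\dot e=u\tanh a$ and nothing else moves. The Gramian acquires one diagonal block, equal to $\tanh^2\alpha(u)$. For large $C_0$, therefore,
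\[
\cF(C_0)=\{u\in L^\infty:|\tanh\alpha(u)|\ge C_0^{-1/2}\}\ne\emptyset.
\]
For $u$ in this set, $L_u\cS(u)=y$, so $|\alpha(\cS(u))|=|f(\alpha(u))|\ge2C_0^{-1/2}$. Since $\tanh(2s)\ge s$ for small $s>0$, the set is invariant when $C_0$ is large. A steering control would satisfy $L_uu=y$, hence $\alpha(u)=f(\alpha(u))$ and $\alpha(u)=0$. But then $e\equiv0$, so the target is unreachable.\qed

\subsection{Proof of Theorem~\ref{thm:hopfield}}\label{ss:hopfield}
The orthogonal changes $x_j\mapsto s_jx_j$ and $u_j\mapsto s_ju_j$ preserve the form of \eqref{eq:hop} and conjugate the synthesis maps. We may thus assume that $w_{dj}>0$ for all $j\le k$.

\paragraph{Step 1: a sign property of the flow.}
We claim that for all $M,\delta>0$ there is $c>0$ such that, for $j\le k$,
\begin{equation}\label{eq:sign}
\big(D\Phi_{t,T}(x)\big)_{dj}\ge c\qquad\text{whenever }|x_j|\le M\text{ and }0\le t\le T-\delta.
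\end{equation}
The other coordinates of $x$ are unrestricted. Let $X(s):=\Phi_{t,s}(x)$, let $H(s):=DN(X(s))$, and let $Y$ be the transition matrix of $H$. Then $Y(T,t)=D\Phi_{t,T}(x)$, and $H_{lj}=w_{lj}\tanh'(X_j)$ for $l\ne j$. Put $\gamma_j(s):=\exp\int_t^sH_{jj}\ge e^{-\Lambda_1T}$. Differentiating $s\mapsto\gamma_j(s)Y_{dj}(T,s)$ and integrating over $[t,T]$ gives
\[
Y_{dj}(T,t)=\int_t^T\gamma_j(s)\tanh'(X_j(s))\,\beta_j(s)\,ds,\qquad \beta_j(s):=\sum_{l\ne j}Y_{dl}(T,s)\,w_{lj}.
\]
Under the sign condition, $H$ has nonnegative off-diagonal entries. Then $Y(T,s)$ has nonnegative entries and $Y_{dd}(T,s)\ge e^{-\Lambda_1T}$, so $\beta_j\ge w_{dj}e^{-\Lambda_1T}$. Under the short-horizon condition, $\beta_j\ge w_{dj}-(e^{\Lambda_1T}-1)\|W\|>0$. Finally, $|X_j(s)|\le M+T\sqrt d\,\|W\|$, which bounds $\tanh'(X_j)$ from below. This proves \eqref{eq:sign}.

\paragraph{Step 2: nondegeneracy and the easy implications.}
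Here $K_u(t)=D\Phi_{t,T}(x_u(t))B$, so
\begin{equation}\label{eq:nearT}
\|K_u(t)-B\|\le e^{\Lambda_1(T-t)}-1.
\end{equation}
If $K_u^\top q\equiv0$, then $B^\top q=0$ by \eqref{eq:nearT}, and then $q_d=0$ by \eqref{eq:sign}. So $\cN(u)$ is invertible. Every fixed point therefore steers, and 3 implies 1.

If $u$ were not regular, a nonzero solution of $\dot\psi=-DN(x_u)^\top\psi$ would satisfy $B^\top\psi\equiv0$. Its first equation would read $0=-w_{d1}\tanh'(x_{u,1})\,\psi_d$, forcing $\psi\equiv0$. Hence $u$ is regular.

In the equation for $x_d$, the forcing term $\sum_{j\le k}w_{dj}\tanh x_j$ lies strictly between $\pm\sum_{j\le k}w_{dj}$. Scalar comparison shows that 1 implies 2.

\paragraph{Step 3: 2 implies 3.}
The free endpoint $\Phi_{0,T}(x^0)$ is reachable, so it lies in the open slab described in 2. The segment joining it to $x^1$ is a compact subset of that slab. By Theorem~\ref{thm:degree}, it suffices to show that $\Psi(p)\notin[0,y]$ for large $|p|$.

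Suppose instead that $|p_n|\to\infty$ and $\Psi(p_n)\in[0,y]$. Let $x^n$ be the trajectory of $u^n:=u_{p_n}$. We may assume that $q_n:=p_n/|p_n|\to q$. By \eqref{eq:psi},
\[
\|K_{u^n}^\top q_n\|_2^2=\langle\Psi(p_n),q_n\rangle/|p_n|\to0.
\]
Restricting to $[T-\delta,T]$ and using \eqref{eq:nearT}, we get $|B^\top q|\le e^{\Lambda_1\delta}-1$ for every small $\delta>0$. Thus $q=\pm e_d$, where $e_d$ is the last basis vector. We treat $q=e_d$; the other case is symmetric.

Fix $j\le k$, $M>|x^0|$ and $\delta>0$. At times $t\le T-\delta$ with $|x_j^n(t)|\le M$, \eqref{eq:sign} gives
\[
u^n_j(t)\ge|p_n|\,\big(c-b|q_n-e_d|\big),
\]
while the $j$th component of the drift is bounded by $a_jM+\sqrt d\|W\|$. At these times $\dot x^n_j\ge v_n$, where $v_n\to\infty$. So $x_j^n$ reaches $M$ within time $2M/v_n$ and cannot fall below $M$ before $T-\delta$. Since $M$ and $\delta$ are arbitrary, $\tanh x_j^n(t)\to1$ for every $t\in(0,T)$. Dominated convergence and Gronwall's lemma now give $x_d^n(T)\to\chi_+(T)$. This is impossible, because $x^n(T)$ stays in a compact subset of the open slab.\qed

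\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}
The window Gramians may be singular, and their ranks may vary with the control. We avoid inverting them by using a regularized projection. For $u\in\cX$ and $\varepsilon>0$, define $M_u:\cH_\cP\to\cX$ and $P_u:\cX\to\cX$ by
\[
M_up:=K_u^\top p,\qquad P_u:=M_u(M_u^*M_u+\varepsilon^2\Id)^{-1}M_u^*.
\]
Then $M_u^*v=\Pi(K_uv)$, where $\Pi$ averages over each window. The singular value decomposition of $M_u$ gives
\begin{equation}\label{eq:P}
0\le P_u\le\Id,\qquad \|(\Id-P_u)M_u\|=\|M_u^*(\Id-P_u)\|\le\sup_{s\ge0}\frac{s\varepsilon^2}{s^2+\varepsilon^2}\le\varepsilon.
\end{equation}
By Lemma~\ref{lem:stab}, $u_n\rightharpoonup u$ implies $P_{u_n}\to P_u$ in operator norm. So $u\mapsto P_u$ is continuous and maps bounded sets to relatively compact sets. No constant below depends on $\varepsilon$.

\begin{lemma}\label{lem:cancel}
Suppose that $u=P_uv$ and $\|v\|_2\le r$, and put $e:=\|v-u\|_2$. Then $u\in\cG_\cP$, $\|u\|_2\le\|v\|_2$, $e\le r$, and
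\[
|E(u)-E(v)|\le\tfrac12\kappa(r)\,b\,h\,e+C(r)\varepsilon,\qquad \|z_u-z_v\|_2\le C(r)(he+\varepsilon).
\]
\end{lemma}
\begin{proof}
The first three claims follow from the definition of $P_u$ and \eqref{eq:P}. Put $\phi:=K_u(u-v)$. Then $\|\phi\|_2\le be$, and $\Pi\phi=-M_u^*(\Id-P_u)v$ has norm at most $\varepsilon r$. Let $m_1$ and $m_2$ be the primitives of $\Pi\phi$ and $\phi-\Pi\phi$ that vanish at $t_0$. We have $\|m_1\|_\infty\le\sqrt\Delta\,\varepsilon r$. The function $m_2$ vanishes at every node, including $T$. Wirtinger's inequality on each window gives $\|m_2\|_2\le(h/\pi)\|\phi\|_2\le\frac12bhe$. Now apply Lemma~\ref{lem:stab} with $w=v$ and $m=m_1+m_2$.
\end{proof}

\paragraph{Part 1.}
If $r=0$, take $u=0$. Otherwise, $u\mapsto P_uw$ is a continuous compact self-map of the closed ball of radius $r$ in $\cX$. By Schauder's theorem it has a fixed point. Apply Lemma~\ref{lem:cancel} with $v=w$, having chosen $\varepsilon$ so that $C(r)\varepsilon\le\frac12\kappa(r)bhr$.

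\paragraph{Part 2.}
Let $D:=DE(w)$ and $r:=\|w\|_2+\|D^\dagger\|$. For $\eta\in\R^d$, put $v_\eta:=w+D^\dagger\eta$. Since $DD^\dagger=\Id$, there is $s\in(0,1]$ such that
\[
|E(v_\eta)-y-\eta|\le|\eta|/2\qquad\text{for }|\eta|\le s.
\]
Let $\operatorname{pr}$ be the projection of $\R^d$ onto the closed ball of radius $s$, and take $0<\varepsilon\le h$. The map
\[
(u,\eta)\longmapsto\big(P_uv_\eta,\ \operatorname{pr}(\eta+y-E(u))\big)
\]
is a continuous compact self-map of $\{\|u\|_2\le r\}\times\{|\eta|\le s\}$. Let $(u,\eta)$ be a fixed point and $e:=\|v_\eta-u\|_2\le r$. By Lemma~\ref{lem:cancel},
\[
|\eta+y-E(u)|\le|\eta|/2+C(he+\varepsilon).
\]
For small $h$, the right side is at most $s$, so the projection is inactive. Therefore
\begin{equation}\label{eq:eta}
E(u)=y,\qquad |\eta|\le2C(he+\varepsilon).
\end{equation}
Moreover $u\in\cG_\cP$ and $\|u\|_2\le\|v_\eta\|_2\le\|w\|_2+Ch$. This proves part 2.

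\medskip
For part 3 we sharpen this construction. As in Ritz methods \cite{BJMT,SC}, the cost error is essentially the square of an approximation error. The additional points here are the exact endpoint constraint, the nonlinearity of $\cG_\cP$, and the leading factor $1$.

\begin{lemma}\label{lem:defect}
Let $\bar u$ be a regular minimizer, $\bar K:=K_{\bar u}$ and $M>0$. There are $h_0,C>0$ with the following property. If $h\le h_0$, $q\in\cH_\cP$, $\|q\|_\infty\le M$ and $\delta:=\|\bar u-\bar K^\top q\|_2$, then
\[
V_\cP-V\le(1+Ch)\,\delta^2+Ch\,\delta\,\omega(C\delta).
\]
\end{lemma}
\begin{proof}
If $\delta=0$, then $\bar u\in\cG_\cP$. Otherwise, use the construction of part 2 with $w=\bar u$ and $\varepsilon=h\min\{1,\delta\}$. By Lemmas~\ref{lem:stab} and~\ref{lem:cancel} and by \eqref{eq:eta},
\begin{equation}\label{eq:zsmall}
|\eta|+\|z_u-z_{\bar u}\|_2\le Ch(e+\delta).
\end{equation}
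We have $v_\eta-u=(\Id-P_u)v_\eta$ and
\[
v_\eta=(\bar u-\bar K^\top q)+(\bar K-K_u)^\top q+M_uq+D^\dagger\eta.
\]
Hence, by \eqref{eq:P} and \eqref{eq:zsmall},
\[
e\le\delta+\ell M\|z_u-z_{\bar u}\|_2+\varepsilon M\sqrt\Delta+C|\eta|\le\delta+Ch(e+\delta).
\]
For small $h$ this gives $e\le(1+Ch)\delta$. Using \eqref{eq:zsmall} again,
\[
\|u-\bar u\|_2\le(1+Ch)\delta,\qquad \|z_u-z_{\bar u}\|_2\le Ch\delta,\qquad \|z_u-z_{\bar u}\|_\infty\le C\delta.
\]
Insert these bounds in \eqref{eq:rem} and \eqref{eq:excess}.
\end{proof}

\paragraph{Part 3.}
A regular minimizer has the form $\bar u=\bar K^\top\bar p$, where $\bar p(t):=R_{\bar u}(T,t)^\top\lambda$ is continuous. So $\bar u$ is bounded, and $\dot{\bar p}=-A_{\bar u}^\top\bar p$ is bounded too. With $q=\Pi\bar p$ we get $\|q\|_\infty\le\|\bar p\|_\infty$ and $\delta\le Ch$. Since $\omega$ is bounded, Lemma~\ref{lem:defect} gives $V_\cP-V\le Ch^2$.\qed

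\subsection{Proof of Theorem~\ref{thm:rate}}\label{ss:rate}
Substituting $\bar u=K(t,z_{\bar u})^\top\bar p$ in the equations for $z_{\bar u}$ and $\bar p$ gives a closed system with a smooth right-hand side. Hence $\bar u$ and $\bar K$ are smooth.

Let $q(t)$ be a smooth solution of \eqref{eq:jets} and put $g:=\bar u^{(\mu)}-\bar K^{(\mu)\top}q$. For part 1, we take the solution of least norm. For part 2, we take the solution that minimizes $|g(t)|$. Because $\rank J_{\mu+1}=d$, the matrix $\bar K^{(\mu)\top}$ is injective on $\ker J_\mu^\top$. The Lagrange system of this least-squares problem is therefore invertible, so its solution is unique and smooth. For this choice,
\begin{equation}\label{eq:gperp}
|g(t)|=\varrho(t),\qquad g(t)\perp\bar K^{(\mu)}(t)^\top\ker J_\mu(t)^\top.
\end{equation}

\paragraph{Step 1: the upper bound.}
Let $s_j$ be the midpoint of $I_j$. Let $\mathsf L$ be the monic Legendre polynomial of degree $\mu$ on $[-\frac12,\frac12]$, for which $\int\mathsf L^2=(\mu!)^2c_\mu$. Define
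\[
\theta(t):=\frac{h^\mu}{\mu!}\,\mathsf L\Big(\frac{t-s_j}{h}\Big)\,g(s_j),\qquad t\in I_j.
\]
On each window, $\theta$ is orthogonal to polynomials of degree less than $\mu$. Also
\begin{equation}\label{eq:theta}
\|\theta\|_2^2=c_\mu h^{2\mu}\sum_jh\,|g(s_j)|^2=h^{2\mu}\big(c_\mu\|g\|_2^2+o(1)\big).
\end{equation}
For $m<\mu$ we have $\theta^{(m)}(s_j)=O(h)$. Since $J_\mu$ has full column rank on $[t_0,T]$, there are vectors $\tilde q_j=q(s_j)+O(h)$ with
\[
\bar K^{(m)}(s_j)^\top\tilde q_j=\bar u^{(m)}(s_j)-\theta^{(m)}(s_j),\qquad 0\le m<\mu.
\]
They define $\tilde q\in\cH_\cP$, bounded uniformly in $h$. The derivatives of $\bar u-\bar K^\top\tilde q_j-\theta$ of order less than $\mu$ vanish at $s_j$, and its derivative of order $\mu$ is $O(h)$ on $I_j$. Thus, uniformly in $t$,
\begin{equation}\label{eq:approx}
\bar u-\bar K^\top\tilde q=\theta+O(h^{\mu+1}).
\end{equation}
Since $\omega(s)\le Cs$, Lemma~\ref{lem:defect} gives $V_\cP-V\le h^{2\mu}(c_\mu\|g\|_2^2+o(1))$. This proves part 1 and the upper bound in \eqref{eq:limit}.

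\paragraph{Step 2: nearly optimal controls contain the oscillation $-\theta$.}
Assume the hypotheses of part 2. Choose a steering control $u=K_u^\top p\in\cG_\cP$ with $\|u\|_2^2\le V_\cP+h^{2\mu+1}$. No bound on $p$ is assumed. Put $v:=u-\bar u$. We claim that
\begin{equation}\label{eq:orth}
\langle v+\theta,\theta\rangle_{L^2}=O(h^{2\mu+1/2}).
\end{equation}
By Step 1 and \eqref{eq:growth}, $\|v\|_2\le Ch^\mu$. Put $\xi:=z_u-z_{\bar u}$ and $F:=K_u-\bar K$. Lemma~\ref{lem:stab} and \eqref{eq:z} give $\|\xi\|_\infty+\|\dot\xi\|_2\le Ch^\mu$. By the chain rule, $\|F\|_\infty+\|\dot F\|_2\le Ch^\mu$, and so
\begin{equation}\label{eq:osc}
\|F(t)-F(s_j)\|\le Ch^{\mu+1/2},\qquad t\in I_j.
\end{equation}
With $a:=p-\tilde q\in\cH_\cP$, \eqref{eq:approx} gives
\begin{equation}\label{eq:v}
v+\theta=K_u^\top a+F^\top\tilde q+O(h^{\mu+1}).
\end{equation}
In particular $\|K_u^\top a\|_2\le Ch^\mu$. By Taylor's formula and \eqref{eq:osc}, on $I_j$ we have
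\begin{equation}\label{eq:poly}
K_u(t)^\top a_j=\sum_{m=0}^\mu\alpha_{m,j}\frac{(t-s_j)^m}{m!}+O(h^{\mu+1/2}|a_j|),
\end{equation}
where $\alpha_{0,j}:=K_u(s_j)^\top a_j$ and $\alpha_{m,j}:=\bar K^{(m)}(s_j)^\top a_j$ for $m\ge1$. Regard each $\alpha_m$ as a step function. After rescaling each window, the equivalence of norms on polynomials of degree at most $\mu$ yields
\begin{equation}\label{eq:alpha}
h^m\|\alpha_m\|_2\le Ch^\mu\big(1+h^{1/2}\|a\|_2\big),\qquad 0\le m\le\mu.
\end{equation}
Since $\rank J_{\mu+1}=d$ and $\|F\|_\infty\to0$, we have $|a_j|\le C\sum_m|\alpha_{m,j}|$ for small $h$. Together with \eqref{eq:alpha}, this gives $\|a\|_2\le C(1+h^{1/2}\|a\|_2)$, and hence $\|a\|_2\le C$.

Now \eqref{eq:alpha} shows that $\|\alpha_m\|_2\le Ch$ for $m<\mu$. As $\|F\|_\infty\le Ch$, the step function $J_\mu(s_j)^\top a_j$ is $O(h)$ in $L^2$. Let $a_j^\perp$ be the component of $a_j$ orthogonal to $\ker J_\mu(s_j)^\top$. Then $\|a^\perp\|_2\le Ch$, and \eqref{eq:gperp} gives $|\langle\alpha_{\mu,j},g(s_j)\rangle|\le C|a_j^\perp|$. Testing \eqref{eq:poly} against $\theta$, we obtain
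\[
\langle K_u^\top a,\theta\rangle_{L^2}=c_\mu h^{2\mu}\sum_jh\,\langle\alpha_{\mu,j},g(s_j)\rangle+O(h^{2\mu+1/2})=O(h^{2\mu+1/2}).
\]
Since $\theta$ has mean zero on each window, \eqref{eq:osc} gives $\langle F^\top\tilde q,\theta\rangle_{L^2}=O(h^{2\mu+1/2})$. Thus \eqref{eq:orth} follows from \eqref{eq:v}.

\paragraph{Step 3: the lower bound.}
Put $\hat v:=h^{-\mu}v$ and $\hat\theta:=h^{-\mu}\theta$. By \eqref{eq:excess}, Lemma~\ref{lem:exp} and \eqref{eq:orth},
\[
h^{-2\mu}(V_\cP-V)=\|\hat v+\hat\theta\|_2^2+\|\hat\theta\|_2^2-2\langle\lambda,Q(\hat v)\rangle+o(1).
\]
The functions $\hat\theta$ are bounded and have mean zero on each window, so $\hat\theta\rightharpoonup0$. Pass to a subsequence that realizes the lower limit and along which $\hat v\rightharpoonup v_\infty$. Since $DE(\bar u)v=-\Rem(u)=O(h^{2\mu})$, we have $DE(\bar u)v_\infty=0$. Weak lower semicontinuity of the norm, weak continuity of $Q$, and \eqref{eq:theta} give
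\[
\liminf_{n\to\infty}h^{-2\mu}(V_\cP-V)\ge\|v_\infty\|_2^2-2\langle\lambda,Q(v_\infty)\rangle+c_\mu\|g\|_2^2.
\]
Because $\bar u$ is regular, the implicit function theorem provides steering controls $u_s=\bar u+sv_\infty+o(s)$. Apply \eqref{eq:excess} to $u_s$, divide by $s^2$ and let $s\to0$. This gives $\|v_\infty\|_2^2-2\langle\lambda,Q(v_\infty)\rangle\ge0$, and \eqref{eq:limit} follows.

\paragraph{Step 4: the case $d=\mu k$.}
Now $J_\mu$ is invertible, so $q$ is the only solution of \eqref{eq:jets} and $\varrho=|g|$. Differentiating \eqref{eq:jets} gives $J_\mu^\top\dot q=(0,\dots,0,g)$. If $g\equiv0$, then $q$ is constant and $\bar u=u_q$, which is a fixed point by Lemma~\ref{lem:shoot}. Conversely, if $\bar u=\bar K^\top p$ with $p$ constant, then $q\equiv p$ and $g\equiv0$.\qed

\subsection{Proof of Proposition~\ref{pro:equil}}\label{ss:equil}
Here $K_0(t)=e^{(\tau-t)A}B_0$, and $DE(0)=L_0$ is onto by Kalman's criterion. For small $y$, Theorem~\ref{thm:degree}(b) with $r=2|y|/\sigma(0)$ gives $V\le C|y|^2$. Any minimizer $\bar u$ is therefore close to $0$ and regular, and its multiplier satisfies $|\lambda|\le C|y|$.

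As $y\to0$, the initial value of the smooth system solved by $(z_{\bar u},\bar p)$ tends to $(z^0,0)$. Hence $\bar K\to K_0$ in $C^\mu$. The matrices $J_\mu$ and $J_{\mu+1}$ built from $K_0$ have maximal ranks $\mu k$ and $d$ on $[t_0,T]$, and these ranks persist for small $y$.

It remains to check \eqref{eq:growth}. The proof of Lemma~\ref{lem:exp} gives $|\Rem(u)|\le C\|u-\bar u\|_2^2$, with one constant for all $u$ and $\bar u$ in the unit ball. By \eqref{eq:excess}, \eqref{eq:growth} holds with $\nu=\frac12$ when $\|u\|_2\le1$ and $y$ is small. If instead $\|u\|_2\ge1\ge3\|\bar u\|_2$, then
\[
\|u\|_2^2-\|\bar u\|_2^2\ge\tfrac12\big(\|u\|_2+\|\bar u\|_2\big)^2\ge\tfrac12\|u-\bar u\|_2^2.
\]
This completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{ABB} A.~Agrachev, D.~Barilari, and U.~Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.
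\bibitem{Grids} \emph{Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems}, preprint, arXiv:2612.16753, 2026.
\bibitem{BJMT} W.~E. Bosarge, Jr., O.~G. Johnson, R.~S. McKnight, and W.~P. Timlake, \emph{The Ritz--Galerkin procedure for nonlinear control problems}, SIAM J. Numer. Anal., 10 (1973).
\bibitem{BT} L.~Bourdin and E.~Tr\'elat, \emph{Robustness under control sampling of reachability in fixed time for nonlinear control systems}, Math. Control Signals Systems, 33 (2021).
\bibitem{Chitour} Y.~Chitour, \emph{A continuation method for motion-planning problems}, ESAIM Control Optim. Calc. Var., 12 (2006), pp.~139--168.
\bibitem{CJT} Y.~Chitour, Z.~Ji, and E.~Tr\'elat, \emph{Hadamard--L\'evy theorems for maps taking values in a finite dimensional space}, preprint, arXiv:2510.11206, 2025.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, American Mathematical Society, 2007.
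\bibitem{DK} E.~J. Davison and E.~G. Kunze, \emph{Some sufficient conditions for the global and local controllability of nonlinear time-varying systems}, SIAM J. Control, 8 (1970), pp.~489--497.
\bibitem{FNPZ} M.~Furi, P.~Nistri, M.~P. Pera, and P.~L. Zezza, \emph{Topological methods for the global controllability of nonlinear systems}, J. Optim. Theory Appl., 45 (1985), pp.~231--256.
\bibitem{Lukes} D.~L. Lukes, \emph{Global controllability of nonlinear systems}, SIAM J. Control, 10 (1972), pp.~112--126.
\bibitem{SC} H.~R. Sirisena and F.~S. Chou, \emph{Convergence of the control parameterization Ritz method for nonlinear optimal control problems}, J. Optim. Theory Appl., 29 (1979).
\bibitem{Sontag} E.~D. Sontag, \emph{Universal nonsingular controls}, Systems Control Lett., 19 (1992), pp.~221--224.
\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic, \emph{Controllability of nonlinear systems}, J. Differential Equations, 12 (1972), pp.~95--116.
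\bibitem{TC} C.~Tamekue and S.~Ching, \emph{Control analysis and synthesis for general control-affine systems}, SIAM J. Control Optim., 64 (2026), pp.~3412--3442. Statements are numbered as in arXiv:2503.05606.
\bibitem{TYC} C.~Tamekue, Z.~Yu, and S.~Ching, \emph{Minimum-energy control for control-affine systems}, preprint, arXiv:2603.17933, 2026.
\bibitem{YTCC} Z.~Yu, C.~Tamekue, R.~Chen, and S.~Ching, \emph{Scalable iterative Gramian synthesis for control-affine systems}, preprint, arXiv:2605.19003, 2026.
\end{thebibliography}
\end{document}
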